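# A MAXIMUM PRINCIPLE FOR LARGE ROBUST SCATTER MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Louart and Couillet showed that, for concentrated data with heavy-tailed amplitudes, the quadratic forms that determine the regularized robust scatter matrix concentrate around the solution of a deterministic equation. We give a short, self-contained proof. One elementary inequality replaces the contraction arguments, and it also completes the proof of the deterministic equivalent that the original argument imports. We obtain a Gaussian tail in place of an exponential one, and we allow class means of norm $\sqrt p$. Two nondegeneracy conditions, tacit in the original argument, are made explicit. Examples show that the statement is false if either is dropped.

***Index Terms*—** Robust scatter estimation, concentration of measure, deterministic equivalents, maximum principle.

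## 1. INTRODUCTION

Let $x_i=\sqrt{\tau_i}\,w_i\in\mathbb R^p$, $1\le i\le n$, where the $w_i$ are independent concentrated vectors and the amplitudes $\tau_i>0$ may be very large. The regularized form of Maronna's estimator [2] reduces the influence of large observations by solving

$$\hat C=\frac1n\sum_{i=1}^n u\Big(\frac1n x_i^T(\hat C+\gamma I_p)^{-1}x_i\Big)x_ix_i^T,\qquad \gamma>0. \tag{1}$$

Every weight in (1) depends on the whole sample. The main result of Louart and Couillet [1, Theorem 3] says that the quadratic forms behind these weights are nevertheless almost deterministic when $p$ and $n$ are comparable. The spectrum of $\hat C$ follows from this [1, Corollary 1].

Related results are known for nonincreasing $u$. Those of [3, 4] are asymptotic, and [5] gives deviation bounds for centered i.i.d. data. They do not cover the setting of [1], which combines several classes, unequal amplitudes and nonmonotonic $u$. The argument sketched in [1] and developed in [6] uses contractions for a semi-metric with no triangle inequality. It needs a dedicated fixed point theorem, control of a random contraction ratio, and the deterministic equivalent of [7].

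We use none of these. Our tool is Theorem 1, which bounds the distance from any point to a fixed point by the residual at that point alone. It gives all the existence and uniqueness statements. Applied to the population matrices, it yields the deterministic equivalent after one leave-one-out computation. Applied to the sample, it yields the main theorem in a few lines. No bound on the operator norm of the data and no Hanson–Wright inequality is needed. Beyond elementary linear algebra and probability, we use only Brouwer's theorem.

Read literally, [1, Theorem 3] fails in two degenerate situations. Assumption 7 below excludes them, and it asks for no more than the argument of [1] uses. Section 5 gives the counterexamples and a simple criterion for the assumption.

Several ingredients are borrowed. Looking at the coordinate where a ratio is extremal goes back at least to Yates [8], and is used for robust estimators in [3, 9]. The change of variable $\eta$ appears in [1, 3]. Stable functions are the log-nonexpansive functions of [10]. Deriving uniqueness from concavity is classical [11], and the rank-one case of (7) is Capon's formula [12]. The leave-one-out computation follows [13, 7], and the use of the companion resolvent in Lemma 1 follows [14]. Our contribution is the estimate (6) and the reduction of the whole proof to it.

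## 2. THE CONCENTRATION FRAMEWORK

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and $\preceq$ for the order on symmetric matrices. The set of positive diagonal matrices of size $n$ is $\mathcal D_n^+$. Functions and quotients act on it entrywise. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on $u$, $\gamma$, a fixed $z>0$ and the constants in the hypotheses. They never depend on $n$, $p$ or the index $i$.

The matrix $\tau=\operatorname{Diag}(\tau_i)$ is independent of $W=[w_1,\dots,w_n]$, and we condition on it. The columns of $W$ are independent. Set

$$m_i=\mathbb Ew_i,\qquad C_i=\mathbb E[w_iw_i^T]\ne0,\qquad \Gamma_i=C_i-m_im_i^T .$$

The class of $w_i$ consists of the columns that have the same law, and $n_i$ is its size. The number of classes is arbitrary.

**Assumption 1.** $p\asymp n$.

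**Assumption 2.** *Every real function $f$ that is 1-Lipschitz for $\|\cdot\|_F$ satisfies $\mathbb P(|f(W)-\mathbb Ef(W)|\ge t)\le Ce^{-ct^2}$ for all $t>0$.*

**Assumption 3.** $\|m_i\|\lesssim\sqrt p$.

Integrating the tail gives, for $L$-Lipschitz $f$,

$$\|f(W)-\mathbb Ef(W)\|_{L^4}\lesssim L,\qquad\text{hence}\qquad \|f(W)\|_{L^4}\lesssim\|f(W)\|_{L^2}+L. \tag{2}$$

Taking $f$ linear, and then $f(W)=\|w_i\|$, we find a constant $K$ such that

$$\|\Gamma_i\|\le K,\qquad \operatorname{Tr}C_i\le Kn,\qquad \mathbb P(\|w_i\|^2>Kn)\le Ce^{-cn}. \tag{3}$$

Put $y_i=w_i/\sqrt n$ and $\Sigma_i=C_i/n$. For $D\in\mathcal D_n^+$, define

$$R_z(D)=\Big(zI_p+\sum_jD_jy_jy_j^T\Big)^{-1},\qquad \tilde R_z(D)=\Big(zI_p+\sum_jD_j\Sigma_j\Big)^{-1}.$$

Let $R_{z,-i}(D)$ be $R_z(D)$ with the term $j=i$ omitted. When $z$ and $D$ are clear, we write $R$, $R_{-i}$ and $q_i=y_i^TR_{-i}y_i$. The Sherman–Morrison formula gives

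$$R_{-i}-R=D_iRy_iy_i^TR_{-i}=\frac{D_iR_{-i}y_iy_i^TR_{-i}}{1+D_iq_i},\qquad y_i^TRy_i=\frac{q_i}{1+D_iq_i}. \tag{4}$$

For a random variable $\xi$ and a number $a$, we write $\xi\approx a$ when

$$\forall\varepsilon\in(0,1):\quad\mathbb P(|\xi-a|\ge\varepsilon)\le Ce^{-cn\varepsilon^2}.$$

For large $C$ this bound is trivial when $\varepsilon\lesssim n^{-1/2}$. The relation therefore survives a shift of $a$ by $O(n^{-1/2})$.

**Lemma 1.** *Let $D$ and $A$ be deterministic, with $D_i\asymp1$ and $\|A\|_1\lesssim1$. Then*

$$\operatorname{Tr}(AR)\approx\mathbb E\operatorname{Tr}(AR),\qquad q_i\approx\mathbb Eq_i,\qquad\|q_i-\mathbb Eq_i\|_{L^4}\lesssim n^{-1/2}.$$

*Proof.* By symmetrizing $A$ and splitting it into positive and negative parts, we may assume $A\succeq0$ and $A\ne0$. For a matrix $B$, let $N_B(v)=(\|B^Tv\|^2+z\|v\|^2)^{1/2}$. The triangle inequality gives

$$N_{B'}(v)\le N_B(v)+\|B-B'\|\,\|v\|\le e^{\|B-B'\|/\sqrt z}N_B(v).$$

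That is, $B'B'^T+zI\preceq e^{2\|B-B'\|/\sqrt z}(BB^T+zI)$, and the same holds for the transposed matrices. Take $B=WD^{1/2}/\sqrt n$, and let $F$ be either of

$$\operatorname{Tr}(AR)=\operatorname{Tr}\big(A(BB^T+zI_p)^{-1}\big),\qquad 1+D_iq_i=\frac1{z\,[(B^TB+zI_n)^{-1}]_{ii}} .$$

The second identity follows from (4) and $z(B^TB+zI_n)^{-1}=I_n-B^TRB$. Since inversion reverses order, $\log F$ is an $O(n^{-1/2})$-Lipschitz function of $W$.

Write $F=F_0e^Z$ with $Z=\log F-\mathbb E\log F$. Then $\sqrt n\,Z$ is sub-Gaussian, and $F_0\le\mathbb EF\lesssim1$ by Jensen's inequality and (3). The bound $|F-F_0|\le F_0|Z|e^{|Z|}$ gives $F\approx F_0$ and $\|F-F_0\|_{L^4}\lesssim n^{-1/2}$. The latter allows us to replace $F_0$ by $\mathbb EF$. □

## 3. EXISTENCE AND UNIQUENESS OF $\hat C$, AND A MAXIMUM PRINCIPLE

For $D,D'\in\mathcal D_n^+$, and in particular for positive numbers, let

$$r(D,D')=\max_i\max\big(D_i/D_i',\ D_i'/D_i\big).$$

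**Definition 1.** *A function $f:(0,\infty)\to(0,\infty)$ is* stable *if $r(f(s),f(s'))\le r(s,s')$ for all $s,s'$. Equivalently, $sf(s)$ is nondecreasing and $f(s)/s$ is nonincreasing.*

This is the stable class of [1], whose semi-metric equals $r^{1/2}-r^{-1/2}$. Stable functions are continuous. They are closed under sums, positive multiples, reciprocals and composition. Since inversion reverses order, $r(D,D')\le t$ implies

$$t^{-1}R_z(D)\preceq R_z(D')\preceq tR_z(D),\qquad\text{hence}\qquad\|R_z(D)-R_z(D')\|\le\frac{t-1}z. \tag{5}$$

The same holds for $R_{z,-i}$ and $\tilde R_z$.

**Theorem 1 (maximum principle).** *Let $S_1,\dots,S_n\succeq0$ be nonzero, and let $f_1,\dots,f_n$ be bounded stable functions. For $D\in\mathcal D_n^+$, set*

$$M(D)=zI_p+\sum_jf_j(D_j)S_j,\qquad\Phi(D)_i=\operatorname{Tr}\big(S_iM(D)^{-1}\big).$$

*Then $\Phi$ has a unique fixed point $D^*\in\mathcal D_n^+$, and every $D\in\mathcal D_n^+$ satisfies*

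$$1-\frac1{r(D,D^*)}\le\max_i\frac{\operatorname{Tr}S_i}{z}\left|\frac1{\Phi(D)_i}-\frac1{D_i}\right|. \tag{6}$$

*Proof.* The map $\Phi$ is continuous. As the $f_j$ are bounded, its values lie in a compact box of $\mathcal D_n^+$. Brouwer's theorem gives a fixed point $D^*$.

For positive definite $M$, the Cauchy–Schwarz inequality gives

$$\frac1{\operatorname{Tr}(S_iM^{-1})}=\min\big\{\operatorname{Tr}(V^TMV):\ \operatorname{Tr}(V^TS_i^{1/2})=1\big\}, \tag{7}$$

the minimum being reached at a multiple of $M^{-1}S_i^{1/2}$. The left side is thus monotone, homogeneous and superadditive in $M$.

Let $t=r(D,D')$. Stability gives $tM(D)\succeq M(D')+(t-1)zI_p$, so for every $i$,

$$\frac t{\Phi(D)_i}\ge\frac1{\Phi(D')_i}+\frac{(t-1)z}{\operatorname{Tr}S_i}.$$

Choose $i$ at which the ratio $t$ is attained. If $D_i=tD_i'$, multiplication by $D_i'$ yields

$$|D_i-D_i'|\le\frac{\operatorname{Tr}S_i}z\left|\frac{D_i}{\Phi(D)_i}-\frac{D_i'}{\Phi(D')_i}\right|.$$

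If $D_i'=tD_i$, exchanging $D$ and $D'$ gives the same inequality. Now take $D'=D^*$ and divide by $D_i$. Since $|D_i-D_i^*|/D_i\ge1-1/t$, we get (6). Uniqueness follows by applying (6) to a second fixed point. □

Our conditions on $u$ and $\tau$ are those of [1], without the requirement $u(0^+)>0$.

**Assumption 4.** *The function $u$ is stable and bounded.*

**Assumption 5.** $\tau_i\gtrsim1$.

**Assumption 6.** *There is $\kappa<1$ such that $su(s)\le\kappa$ for all $s>0$.*

The function $g(s)=s/(1-su(s))$ is an increasing bijection of $(0,\infty)$, and $g(s)/s$ is nondecreasing. Its inverse $\eta$ is therefore stable. It is characterized by $1/\eta(s)=1/s+u(\eta(s))$.

**Proposition 1.** *For $D\in\mathcal D_n^+$, each of the following equations has a unique solution in $\mathcal D_n^+$, that of (9) being denoted $\Lambda_z(D)$:*

$$\Delta_i=y_i^TR_\gamma\big(\tau u(\tau\Delta)\big)y_i, \tag{8}$$

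$$\Lambda_i=\operatorname{Tr}\Big(\Sigma_i\tilde R_z\Big(\frac D{1+D\Lambda}\Big)\Big), \tag{9}$$

$$\tilde\Delta=\Lambda_\gamma\big(\tau u(\eta(\tau\tilde\Delta))\big). \tag{10}$$

*Null columns, which contribute nothing to (1), are omitted from (8).*

*Proof.* Apply Theorem 1. For (8), take $S_i=y_iy_i^T$ and $f_i(s)=\tau_iu(\tau_is)$. For (9), take $S_i=\Sigma_i$ and $f_i(s)=(s+1/D_i)^{-1}$. For (10), replace $D_i$ in this last function by $\tau_iu(\eta(\tau_is))$. □

Equation (8) is a rewriting of (1). Hence (1) has the unique solution $\hat C=\frac1nW\hat UW^T$, where $\hat U=\tau u(\tau\Delta)$.

## 4. CONCENTRATION OF THE WEIGHTS AND ESTIMATE OF $\hat C$

The quantity studied in [1] is $\Delta_i^-=y_i^TR_{\gamma,-i}(\hat U)y_i$, and the goal is to compare it with $\tilde\Delta_i$. Our candidates for $\Delta$ and $\hat U$ are the deterministic matrices

$$\bar\Delta=\eta(\tau\tilde\Delta)/\tau,\qquad U=\tau u(\tau\bar\Delta).$$

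By (10), the definition of $\eta$ and Assumption 6,

$$\tilde\Delta=\Lambda_\gamma(U),\qquad\frac1{\bar\Delta}=\frac1{\tilde\Delta}+U,\qquad1+U\tilde\Delta=\frac1{1-U\bar\Delta}\le\frac1{1-\kappa}. \tag{11}$$

**Assumption 7.** *(a) $\tilde\Delta_i\gtrsim1$. (b) $\min(\|m_i\|^2,\,n/n_i)\lesssim\sqrt n$.*

**Remark 1.** Condition (a) is taken for granted in [1], in the display preceding Theorem 3. Condition (b) only excludes a class that is both very small and far from the origin. It holds if the classes have sizes $\gtrsim\sqrt n$, for all means allowed by Assumption 3. It also holds for arbitrary class sizes if $\max_i\|C_i\|\lesssim1$, which is the case where the bound of [1] on the contraction ratio stays away from 1.

By (3), (a) and (11), we have $\bar\Delta_i\asymp\tilde\Delta_i\asymp1$. Moreover, $U_i\bar\Delta_i$ is the value at $\tau_i\bar\Delta_i\gtrsim1$ of the positive, bounded, nondecreasing function $su(s)$. Hence $U_i\asymp1$. We first study the resolvent with these deterministic weights.

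**Proposition 2.** *Let $\Lambda=\Lambda_z(U)$ and $\tilde Q_z=\tilde R_z\big(\frac U{1+U\Lambda}\big)$. For deterministic $A$ with $\|A\|_1\lesssim1$,*

$$y_i^TR_{z,-i}(U)y_i\approx\Lambda_i,\qquad\operatorname{Tr}(AR_z(U))\approx\operatorname{Tr}(A\tilde Q_z).$$

*Proof.* We may assume that $n$ is large. Take $D=U$ in the notation $R$, $R_{-i}$, $q_i$, and set

$$\delta_i=\mathbb Eq_i,\qquad\theta=\frac U{1+U\delta},\qquad\bar R=\tilde R_z(\theta),\qquad G_i=\Sigma_i^{1/2}R_{-i}\Sigma_i^{1/2}.$$

*Step 1: $\mathbb E\|G_i\|^2\lesssim1/n$.* By (3),

$$n\|G_i\|=\|R_{-i}^{1/2}C_iR_{-i}^{1/2}\|\le K/z+m_i^TR_{-i}m_i .$$

This settles the case $\|m_i\|^2\lesssim\sqrt n$. Otherwise $n_i\gtrsim\sqrt n$, by Assumption 7(b). Let $\bar w$ be the average of the other $n_i-1$ columns in the class of $w_i$. By convexity,

$$R_{-i}^{-1}\succeq\frac{n_i-1}n\big(\min_jU_j\big)\,\bar w\bar w^T,$$

so $\bar w^TR_{-i}\bar w\lesssim n/n_i$. Therefore $m_i^TR_{-i}m_i\lesssim n/n_i+\|\bar w-m_i\|^2$. The variable $\|\bar w-m_i\|$ is 1-Lipschitz in $W$, with second moment $\operatorname{Tr}\Gamma_i/(n_i-1)\lesssim n/n_i$. By (2), $\|m_i^TR_{-i}m_i\|_{L^2}\lesssim n/n_i\lesssim\sqrt n$, as required.

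*Step 2: $\|\mathbb ER-\bar R\|\lesssim n^{-1/2}$.* Independence gives $\mathbb E[R_{-i}(y_iy_i^T-\Sigma_i)]=0$. Substituting $R_{-i}=R+U_iRy_iy_i^TR_{-i}$, we obtain

$$\mathbb E\big[R\big(\Sigma_i-(1+U_i\delta_i)y_iy_i^T\big)\big]=U_i\,\mathbb E[Ry_iv_i^T],\qquad v_i=(q_i-\delta_i)y_i-\Sigma_iR_{-i}y_i .$$

Multiply by $\theta_i$ and sum over $i$. The left side becomes $\mathbb E[R(\bar R^{-1}-R^{-1})]$, so

$$\mathbb ER-\bar R=\sum_i\theta_iU_i\,\mathbb E[Ry_iv_i^T]\,\bar R .$$

Let $a,b$ be unit vectors and $h=\bar Rb$. Since $\sum_iU_i(a^TRy_i)^2\le a^TRa\le1/z$, Cauchy–Schwarz gives

$$|a^T(\mathbb ER-\bar R)b|^2\lesssim\sum_i\theta_i\,\mathbb E(v_i^Th)^2 .$$

By independence, $\mathbb E(h^T\Sigma_iR_{-i}y_i)^2=\mathbb E\|G_i\Sigma_i^{1/2}h\|^2$. Lemma 1, (2) and Step 1 then give

$$\mathbb E(v_i^Th)^2\le2\|q_i-\delta_i\|_{L^4}^2\|y_i^Th\|_{L^4}^2+2\,\mathbb E\|G_i\|^2\,h^T\Sigma_ih\lesssim\frac1n\Big(h^T\Sigma_ih+\frac{\|h\|^2}n\Big).$$

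The sum over $i$ is thus $\lesssim h^T\bar R^{-1}h/n=b^T\bar Rb/n\le1/(zn)$.

*Step 3: $\delta$ is close to $\Lambda$.* Let $\Phi$ be the map of (9) with $D=U$, so that $\Phi(\delta)_i=\operatorname{Tr}(\Sigma_i\bar R)$. We have $\delta_i=\operatorname{Tr}(\Sigma_i\mathbb ER_{-i})$ and $\operatorname{Tr}G_i\le K/z$. By (4) and Step 1,

$$0\le\delta_i-\operatorname{Tr}(\Sigma_i\mathbb ER)\le U_i\,\mathbb E\operatorname{Tr}(G_i^2)\lesssim\mathbb E\|G_i\|\lesssim n^{-1/2}.$$

With Step 2 and $\operatorname{Tr}\Sigma_i\le K$, this gives $|\delta_i-\Phi(\delta)_i|\lesssim n^{-1/2}$.

By (11), $\theta\le U\le\frac1{1-\kappa}\frac U{1+U\tilde\Delta}$. Hence $\bar R\succeq\min(1-\kappa,\gamma/z)\,\tilde Q_\gamma$, and $\Phi(\delta)_i\gtrsim\tilde\Delta_i\gtrsim1$. The right side of (6) at $\delta$ is therefore $O(n^{-1/2})$, and $r(\delta,\Lambda)-1\lesssim n^{-1/2}$.

It follows that $|\delta_i-\Lambda_i|\lesssim n^{-1/2}$ and, by stability and (5), that $\|\bar R-\tilde Q_z\|\lesssim n^{-1/2}$. Lemma 1 and Step 2 now give both claims. □

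The main theorem follows by testing equation (8) at $\bar\Delta$.

**Theorem 2.** *Under Assumptions 1–7, there are constants $C,C',c>0$ such that, for $n\ge2$ and $\varepsilon\in(0,1)$,*

$$\mathbb P\big(\|\Delta^--\tilde\Delta\|\ge\varepsilon\big)\le\min\big(1,\,Cne^{-cn\varepsilon^2}\big)\le C'e^{-\varepsilon\sqrt{n/\log n}}. \tag{12}$$

The last bound is that of [1, Theorem 3].

*Proof.* Let $q_i=y_i^TR_{\gamma,-i}(U)y_i$. Proposition 2 with $z=\gamma$ gives $q_i\approx\tilde\Delta_i$. By (3) and a union bound, the event

$$\mathcal E=\big\{\forall i:\ |q_i-\tilde\Delta_i|\le\varepsilon,\ \|y_i\|^2\le K\big\}$$

has probability at least $1-Cne^{-cn\varepsilon^2}$. Work on $\mathcal E$, with $\varepsilon$ below a small constant. Then $q_i\asymp1$, and in particular no column is null.

Let $\Phi$ be the map of (8), so that $\Phi(\bar\Delta)_i=y_i^TR_\gamma(U)y_i$. By (4) and (11),

$$\frac1{\Phi(\bar\Delta)_i}-\frac1{\bar\Delta_i}=\Big(\frac1{q_i}+U_i\Big)-\Big(\frac1{\tilde\Delta_i}+U_i\Big)=O(\varepsilon).$$

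The stability of $u$ and Theorem 1 give

$$r(\hat U,U)\le r(\Delta,\bar\Delta)\le1+O(\varepsilon). \tag{13}$$

By (5), $|\Delta_i^--q_i|\lesssim\varepsilon$, so $\|\Delta^--\tilde\Delta\|\lesssim\varepsilon$ on $\mathcal E$. Dividing $\varepsilon$ by a large constant proves the first inequality of (12) on all of $(0,1)$.

For the second, put $s=\varepsilon\sqrt{n/\log n}$. Then $ne^{-cn\varepsilon^2}=n^{1-cs^2}\le e^{-s}$ once $s$ exceeds a constant $s_0$. For $s\le s_0$, we have $1\le e^{s_0}e^{-s}$. □

We also recover [1, Corollary 1].

**Corollary 1.** *For fixed $z>0$ and deterministic $A$ with $\|A\|_1\lesssim1$, the bounds (12) also hold for*

$$\mathbb P\Big(\big|\operatorname{Tr}\big(A\big((\hat C+zI_p)^{-1}-\tilde Q_z\big)\big)\big|\ge\varepsilon\Big).$$

*Proof.* We have $(\hat C+zI_p)^{-1}=R_z(\hat U)$. On $\mathcal E$, (13) and (5) give $\|R_z(\hat U)-R_z(U)\|\lesssim\varepsilon$. Apply Proposition 2 and rescale $\varepsilon$ as above. □

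## 5. CONCLUDING REMARKS

The proof is complete. We end by describing the scope of Assumption 7.

*Condition (a) holds in the intended models.* Suppose that, for some constants $\alpha,L>0$, we have $\operatorname{Tr}\Gamma_i\ge\alpha n$ for all $i$, and at most $\alpha n/(3K)$ amplitudes exceed $L$. If the $\tau_i$ are i.i.d. with any fixed law, however heavy-tailed, the second requirement holds for a suitable $L$ with probability at least $1-e^{-cn}$.

To deduce (a), let $\Theta=U/(1+U\tilde\Delta)$, so that $\tilde Q_\gamma=\tilde R_\gamma(\Theta)$. Let $P$ be the spectral projector of $\tilde Q_\gamma$ on $[0,s]$. Then

$$\operatorname{Tr}P=\gamma\operatorname{Tr}(P\tilde Q_\gamma)+\sum_j\Theta_j\operatorname{Tr}(P\tilde Q_\gamma\Sigma_j)\le O(sn)+\frac{\alpha n}{3K}.$$

Indeed, the $j$-th term is at most $sKL\sup u$ when $\tau_j\le L$, and is always at most $\Theta_j\tilde\Delta_j\le1$. For a small constant $s$ we get $\operatorname{Tr}P\le2\alpha n/(3K)$. Hence $\tilde\Delta_i\ge\frac sn\operatorname{Tr}(\Gamma_i(I_p-P))\ge s\alpha/3$.

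*Neither condition can be dropped.* Take $p=n$ and $u(s)=1/(2+2s)$. Let $f(s)=\big(s+1/u(\eta(s))\big)^{-1}$, and let $d$ be the unique solution of $d=1/(\gamma+f(d))$, given by Theorem 1 in dimension one. Then $d<1/\gamma$, and $d$ does not depend on $n$. Each example below has two classes and satisfies Assumptions 1–6 of [1].

- **Only (a) fails.** Let $w_1\sim\mathcal N(0,I_n)$ and $\tau_1=1$. For $j\ge2$, let $\tau_j=n^4$ and $w_j=b_j\sigma_j/n$, where $b_j$ is Bernoulli with mean $n^{-2}$ and $\sigma_j$ is uniform on $\{\pm1\}^n$, all independent. These columns have total Frobenius norm at most 1, so Assumption 2 follows from Gaussian concentration. Since $\tau_jC_j=I_n$ for all $j$, the solution of (10) is $\tilde\Delta=d/\tau$. With probability at least $1-1/n$, all the $b_j$ vanish and $\Delta_1^-=\|w_1\|^2/(\gamma n)$.

- **Only (b) fails.** Let $\tau=I_n$, $w_1=\sqrt n\,e_1$, and $w_j\sim\mathcal N(0,I_n-e_1e_1^T)$ for $j\ge2$. All resolvents are block diagonal, so $\Delta_1^-=1/\gamma$ and $\tilde\Delta_1=d$. For $j\ge2$, $\tilde\Delta_j\ge(1-1/n)/(\gamma+1/2)$, so (a) holds.

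In both examples, $\Delta_1^--\tilde\Delta_1$ tends in probability to $1/\gamma-d>0$, and (12) fails.

Finally, for bounded means and amplitudes of bounded average, [6, Theorem 2.1] states the resolvent estimate without the factor $n$ in (12). That refinement is not part of the theorem of [1], and we do not prove it here.

## 6. REFERENCES

[1] C. Louart and R. Couillet, "A concentration of measure perspective to robust statistics," 2019.

[2] R. Maronna, "Robust M-estimators of multivariate location and scatter," *The Annals of Statistics*, vol. 4, 1976.

[3] R. Couillet, F. Pascal, and J. W. Silverstein, "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," arXiv:1311.7034.

[4] N. Auguin, D. Morales-Jimenez, M. R. McKay, and R. Couillet, "Large-dimensional behavior of regularized Maronna's M-estimators of covariance matrices," arXiv:1804.09912.

[5] E. Romanov, G. Kur, and B. Nadler, "Tyler's and Maronna's M-estimators: non-asymptotic concentration results," arXiv:2206.10167.

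[6] C. Louart and R. Couillet, "A concentration of measure and random matrix approach to large-dimensional robust statistics," *The Annals of Applied Probability*, vol. 32, pp. 4737–4762, 2022; arXiv:2006.09728.

[7] C. Louart and R. Couillet, "Concentration of measure and large random matrices with an application to sample covariance matrices," arXiv:1805.08295.

[8] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE Journal on Selected Areas in Communications*, vol. 13, 1995.

[9] R. Couillet and M. R. McKay, "Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators," arXiv:1401.4083.

[10] S. Sra and R. Hosseini, "Conic geometric optimization on the manifold of positive definite matrices," *SIAM Journal on Optimization*, vol. 25, 2015.

[11] M. A. Krasnosel'skii, *Positive Solutions of Operator Equations*, Noordhoff, 1964.

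[12] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proceedings of the IEEE*, vol. 57, 1969.

[13] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *Journal of Multivariate Analysis*, vol. 54, 1995.

[14] C. Chouard, "Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure," arXiv:2211.13044.
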